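\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ts}{t^\star}

\title{Temporal Transport Without Separability:\\ A Sharp Threshold and Near-Linear Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An archive of randomized trials can reveal the effect of a treatment at a time when it was not tested. The existing theory requires mean outcomes to factor into treatment terms and time terms. We replace this factorization by an unknown smooth response to an $R$-dimensional latent type, with a different response in every period, and determine which archives still identify the effect when types overlap across arms. The answer depends on one combinatorial quantity, the \emph{capacity} $\kappa$. Whatever the nonlinearity, the effect is generically identified if $\kappa>R$ and generically unidentified if $\kappa<R$. At $\kappa=R$, separable models are identified and nonlinear ones can fail. For the smallest archives that transport every comparison, separability therefore saves exactly one trial. Identification is also stable. With two arms per period, or with any number of arms and prevalent $C^1$ responses, misspecification or estimation error of size $\epsilon$ moves the answer by at most $\epsilon$ times a power of $\log(1/\epsilon)$. The procedure matches covariate profiles across arms and does not use $R$.
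\end{abstract}

\section{Introduction}

A platform that has run thousands of experiments has still tested each treatment on only a few dates. \citet{parikh} ask whether its other experiments can supply the effect on a new date, which they call the transported average treatment effect (TATE). They identify the TATE under \emph{separability}: each conditional mean is the inner product of $R$ treatment-specific loadings with $R$ temporal factors. They also show that some link between treatments is indispensable, and they bound the bias caused by small violations. In their application, violations smaller than the ordinary monthly drift would overturn the conclusions. This leaves two basic questions. Must the link between treatments be multiplicative? And which archives contain enough information for transport?

We answer both by using covariates to connect the arms. Take a unit and its mean outcomes under treatment $a$, in the periods when $a$ was run. For every other arm, look for a covariate profile such that the chosen profiles have equal mean outcomes whenever their arms were run concurrently. If all these profiles have the same latent type, any arm run at the target time reveals the missing mean. The difficulty is that nonlinear responses allow different types to agree by coincidence. Two arms may share only one period, so a pairwise comparison cannot rule this out. We show exactly when the archive as a whole does.

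\textbf{Contributions.} First, we give the threshold for generic identification without separability, for every archive, target and latent dimension (Theorem~\ref{thm:main}). Identification is global, and the nonlinearity may be arbitrarily large and nonmonotone. Second, we give the corresponding threshold under separability (Theorem~\ref{thm:linear}) and find that the two differ by one trial (Corollary~\ref{cor:one}). For two-arm trials with analytic responses, randomizing launch dates removes the need for genericity (Proposition~\ref{prop:dates}). Third, we give bounds on the TATE that are valid for violations of any size. In the two settings named in the abstract, their width is nearly linear in the violation (Theorem~\ref{thm:stable}). Fourth, we obtain confidence intervals and an estimator of the transported conditional effect whose rate is, up to logarithms, that of a trial run at the target time (Corollary~\ref{cor:est}).

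\section{Setup and Assumptions}

\textbf{Notation.} Let $\cA$ be a set of $m$ arms and $\cT$ a finite set of periods. A period is a pair of administration and measurement times, or only a measurement time if the lag is assumed irrelevant. The \emph{archive} specifies the nonempty set $T(c)$ of periods in which each arm $c$ was run. Write $T(B)=\bigcup_{c\in B}T(c)$, and assume $T(\cA)=\cT$. Let $\mu_c(x,t)=\E[Y_t(c)\mid X=x]$, where $X$ is a vector of pre-treatment covariates. All distances use the maximum norm.

\textbf{Standard assumptions.} As in \citet{parikh}, treatment is randomized with positive probabilities, SUTVA holds, timing is exogenous, and $X$ has the same law in all trials. The data then identify that law and the \emph{observed trajectories}
\[
\mu_c(x):=(\mu_c(x,t))_{t\in T(c)} .
\]
Only conditional means are restricted below. We call two models \emph{observationally equivalent} if they have the same covariate law and the same observed trajectories.

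\textbf{Shared responses.} Treatment and covariates determine a type, and each period converts types into outcomes in its own way.

\begin{assumption}[Shared Response]\label{ass:response}
There are bounded measurable maps $\theta_c$ into $\R^R$ and $C^1$ functions $f_t:\R^R\to\R$, all unknown, such that $\mu_c(x,t)=f_t(\theta_c(x))$ for all $c$ and $t$.
\end{assumption}

We write
\begin{equation}\label{eq:split}
f_t(z)=\Lambda_t^\top z+g_t(z).
\end{equation}
Separability is the case $g=0$. A statement \emph{for almost every $\Lambda$} fixes $g$ and $\theta$ and excludes a Lebesgue-null set of $\Lambda=(\Lambda_t)_{t\in\cT}$. It thus holds with probability one whenever the linear coefficients have a joint density given the rest of the model. Let $\nu_c$ be the law of $\theta_c(X)$.

\begin{assumption}[Type Overlap]\label{ass:overlap}
The laws $\nu_c$, $c\in\cA$, have a common support $Z$.
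\end{assumption}

Treatment may change the type of every unit, but each type it produces must also occur under the other arms. Some overlap is unavoidable when $f_t$ is unrestricted, since $f_t$ can be altered freely away from the types present in period $t$.

\textbf{Target estimand.} Fix distinct arms $a,b$ and a period $\ts\in\cT$. The TATE is
\[
\tau=\E[\mu_a(X,\ts)-\mu_b(X,\ts)].
\]
For the negative results, call the types \emph{regular} if Assumption~\ref{ass:overlap} holds, $Z$ has a Lebesgue-null boundary, each $\nu_c$ has a density, and $\nu_a\ne\nu_b$. If $\nu_a=\nu_b$, the average effect is zero in every period.

\section{Identification}

We first define the capacity of an archive and the matching rule, then state the threshold. Proofs are given in Appendices~\ref{app:id} and~\ref{app:stable}.

\textbf{Capacity.} For a family $\cP$ of disjoint nonempty sets of arms, put
\[
w(\cP)=\sum_{C\in\cP}|T(C)|-\Bigl|\bigcup_{C\in\cP}T(C)\Bigr| .
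\]
This counts comparisons between members of $\cP$: a period in which $k\ge1$ members appear contributes $k-1$. The \emph{strength} of a set $B$ of arms is
\[
\sigma(B)=\min\Bigl\{\frac{w(\cP)}{|\cP|-1}:\ \cP\text{ partitions }B,\ |\cP|\ge2\Bigr\},
\]
with $\sigma(B)=\infty$ for a single arm. This is the weak partition connectivity of \citet{fkk}. Define
\[
\kappa(c,t)=\max\{\sigma(B):c\in B,\ t\in T(B)\},
\qquad
\kappa=\min\{\kappa(a,\ts),\kappa(b,\ts)\}.
\]
Whether $\kappa$ is above, at or below $R$ can be decided in polynomial time (Appendix~\ref{app:comb}).

\textbf{Matching.} Let $S_c\subset\R^{T(c)}$ be the support of the observed trajectory $\mu_c(X)$. A \emph{match} for $(a,x)$ is a vector $y\in\R^{\cT}$ such that
\begin{equation}\label{eq:match}
y_{T(a)}=\mu_a(x),\qquad y_{T(c)}\in S_c\quad\text{for every }c\in\cA.
\end{equation}
The set of matches depends only on the observed law.

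\begin{theorem}[Transport Threshold]\label{thm:main}
Let Assumption~\ref{ass:response} hold with each $g_t$ of class $C^\infty$.
\begin{enumerate}
\item[(a)] Suppose $\kappa>R$. For every $g$, every $\theta$ and almost every $\Lambda$, almost surely every match for $(a,X)$ satisfies
\[
y_{\ts}=\mu_a(X,\ts),
\]
and likewise for $b$. Under Assumption~\ref{ass:overlap}, matches exist almost surely. In that case every observationally equivalent model satisfying Assumptions~\ref{ass:response}--\ref{ass:overlap}, in any latent dimension, has the same TATE.
\item[(b)] Suppose $\kappa=R$. There are $g$, regular types and a nonempty open set of $\Lambda$ for which the TATE is not identified.
\item[(c)] Suppose $\kappa<R$. For every $g$, all regular types and almost every $\Lambda$, the TATE is not identified. Its identified set contains an open interval.
\end{enumerate}
The alternative models in (b) and (c) satisfy Assumptions~\ref{ass:response}--\ref{ass:overlap} with the same $R$ and with $C^\infty$ responses.
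\end{theorem}

The first assertion of (a) does not use overlap. When overlap fails, a unit may have no match, but almost no unit has an incorrect one.

\textbf{What separability adds.} A linear response can be extrapolated from one set of types to another, so overlap becomes unnecessary. The threshold moves only from $\kappa>R$ to $\kappa\ge R$.

\begin{theorem}[Separable Threshold]\label{thm:linear}
Consider the class of separable models in which every $\E[\theta_c(X)\theta_c(X)^\top]$ is nonsingular. Fix such loadings in dimension $R$, with $\E\theta_a(X)$, $\E\theta_b(X)$ and $0$ distinct. For almost every $\Lambda$, the TATE is identified in this class if and only if $\kappa\ge R$.
\end{theorem}

\begin{corollary}[One Extra Trial]\label{cor:one}
Consider archives of two-arm trials on $m\ge3$ arms, each trial in its own period. The fewest trials giving $\kappa(c,t)\ge R$ for all $c,t$ is $R(m-1)$. The fewest giving $\kappa(c,t)>R$ for all $c,t$ is $R(m-1)+1$.
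\end{corollary}

\textbf{Genericity by design.} The experimenter does not choose $\Lambda$, but can choose the calendar.

\begin{proposition}[Randomized Dates]\label{prop:dates}
Suppose that $\kappa>R$ and each period contains at most two arms. Let $f_t=f(\cdot,s_t)$, where $f$ is real-analytic on $\R^R\times(0,1)$ and distinct types $z$ have distinct paths $f(z,\cdot)$. Draw the dates $s_t$ independently from densities. Then, for every such $f$ and every $\theta$, the conclusions of Theorem~\ref{thm:main}(a) hold with probability one.
\end{proposition}

\subsection{Partial Identification under Violations of the Shared Response}

Exact matching would be of little use if approximate matches could be far from the truth. Keep Assumption~\ref{ass:overlap} and allow an arbitrary bounded departure from Assumption~\ref{ass:response}:
\begin{equation}\label{eq:contam}
\mu_c(x,t)=f_t(\theta_c(x))+\Gamma_c(x,t),\qquad |\Gamma_c(x,t)|\le\gamma .
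\end{equation}
An \emph{$\epsilon$-match} satisfies each requirement in~\eqref{eq:match} to within distance $\epsilon$. Let $L_c(x)$ and $U_c(x)$ be the least and greatest values of $y_{\ts}$ over the $\gamma$-matches for $(c,x)$, and set
\[
\mathcal I(\gamma)=\bigl[\,\E\{L_a(X)-U_b(X)\}-2\gamma,\ \ \E\{U_a(X)-L_b(X)\}+2\gamma\,\bigr].
\]
To describe its width, consider the model with $\Gamma=0$. Let $D_c(z,\epsilon)$ be the largest value of $|y_{\ts}-f_{\ts}(z)|$ over the $\epsilon$-matches for a unit of type $z$ in arm $c$. Put
\[
W(\epsilon)=\int D_a(z,\epsilon)\,d\nu_a(z)+\int D_b(z,\epsilon)\,d\nu_b(z).
\]

For periods with many arms we also use a random perturbation that acts at every scale. Fix a smooth function $\varphi$ supported in $(-1,1)^R$ and equal to one on $[-\frac12,\frac12]^R$. With independent $\xi_{tlk}$ uniform on $[-1,1]$, let
\begin{equation}\label{eq:series}
h_t(z)=\sum_{l\ge1}l^{-2}2^{-l}\sum_{k\in\mathbb Z^R}\xi_{tlk}\,\varphi(2^lz-k).
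\end{equation}
The series converges in $C^1$, with a deterministic bound on its norm.

\begin{theorem}[Near-Linear Sensitivity]\label{thm:stable}
Let~\eqref{eq:contam} and Assumption~\ref{ass:overlap} hold.
\begin{enumerate}
\item[(a)] For every archive and every $f$, the interval $\mathcal I(\gamma)$ contains $\tau$ and has length at most $4\gamma+2W(2\gamma)$.
\item[(b)] If $\kappa>R$, then $W(\epsilon)\to0$ as $\epsilon\to0$, for every $C^\infty$ choice of $g$ and almost every $\Lambda$.
\item[(c)] If $\kappa>R$, there is an exponent $q$, depending only on the archive, such that
\[
W(\epsilon)=O\bigl(\epsilon\log^q(1/\epsilon)\bigr)
\]
for every $C^1$ choice of $g$ in each of the following senses:
\begin{enumerate}
\item[(i)] for almost every $\Lambda$, if each period contains at most two arms;
\item[(ii)] almost surely for $f_t=g_t+\delta h_t$, for any archive and any fixed $\delta>0$.
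\end{enumerate}
\end{enumerate}
\end{theorem}

The power of $\epsilon$ is optimal. If $\ts\notin T(a)$, changing only $\Gamma_a(\cdot,\ts)$ moves the TATE over an interval of length $2\gamma$ without changing the data. Part (c)(ii) says that the bound is prevalent among $C^1$ responses, in the sense of \citet{hsy}. No lower bound on a Jacobian is assumed. Individual units can be badly conditioned, and the theorem shows that they are rare enough to cost only logarithms.

\subsection{Comparison with Anchor Strategies and Prior Work}

Both strategies of \citet{parikh} need anchors that appear at the source time and at the target time. Consider instead a round robin, in which each pair among $m\ge4$ arms is tested once, in its own period. No comparison is replicated, and the trial of $a$ against $b$ has no arm in common with a trial of two other arms. A partition into $k$ parts is crossed by at least $(k-1)(m-k/2)$ trials, with equality when all but one part are single arms. Hence $\sigma(\cA)=m/2$. Every comparison can therefore be transported to every period once $m\ge2R$ under separability, and once $m\ge2R+1$ without it.

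The sensitivity analysis of \citet{parikh} treats the term $g_t(\theta_c(x))$ as contamination and bounds its effect to first order. Here that term may have any size, and only the remainder $\Gamma$ widens the bounds. Appendix~\ref{app:related} discusses the other closest results and the origins of our techniques.

\section{Estimation and Inference}

\textbf{Plug-in matching.} Suppose a first sample gives functions $\hat\mu_c$ and compact sets $\hat S_c$. Call them \emph{$\eta$-accurate} if, for every $c$, we have $\|\hat\mu_c(x)-\mu_c(x)\|\le\eta$ for almost every $x$ and the Hausdorff distance from $\hat S_c$ to $S_c$ is at most $\eta$. Compute $\hat L_c$ and $\hat U_c$ from these estimates at tolerance $\gamma+\eta$. Let $\mathbb P_n$ average over an independent sample of $n$ covariate vectors, and let $M$ bound every $|\mu_c(x,t)|$. Put
\[
\hat{\mathcal I}=\bigl[\,\mathbb P_n(\hat L_a-\hat U_b)-2\gamma-e_n,\ \ \mathbb P_n(\hat U_a-\hat L_b)+2\gamma+e_n\,\bigr],
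\qquad e_n=4M\sqrt{\frac{\log(2/\alpha)}{2n}} .
\]
If a sampled unit has no match, report the whole line.

\begin{corollary}[Coverage and Rate]\label{cor:est}
Let~\eqref{eq:contam} and Assumption~\ref{ass:overlap} hold. If the first stage is $\eta$-accurate with probability at least $1-\alpha$, then $\hat{\mathcal I}$ covers $\tau$ with probability at least $1-2\alpha$. Conditional on an $\eta$-accurate first stage,
\begin{align*}
\E\,|\hat{\mathcal I}|&\le4\gamma+2e_n+2W(2\gamma+2\eta),\\
\E\,\bigl|\hat L_a(X)-\hat L_b(X)-\{\mu_a(X,\ts)-\mu_b(X,\ts)\}\bigr|&\le2\gamma+W(2\gamma+2\eta).
\end{align*}
\end{corollary}

Coverage needs neither genericity nor a condition on $\kappa$.

\textbf{Comparison with a new trial.} Suppose that $\gamma=0$, outcomes are bounded, $X$ has a density bounded above and below on $[0,1]^d$, and the observed means are $s$-H\"older in $x$. With $n$ randomly assigned units per observed arm and period, local polynomial regression attains $\eta$ of order $(\log n/n)^{s/(2s+d)}$ \citep{stone}. One can take $\hat S_c$ to be the closure of the fitted range. Under Theorem~\ref{thm:stable}(c), the transported conditional effect is then estimated in $L_1$ at rate $n^{-s/(2s+d)}$ up to logarithms. This is the usual nonparametric rate for a trial of $a$ against $b$ run at $\ts$.

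\section{Discussion and Conclusion}

Temporal transport requires treatments to share a response to time, but that response need not be multiplicative. Under type overlap, an archive generically transports an effect for every smooth nonlinearity exactly when its capacity exceeds the latent dimension. Capacity depends only on which arms were run together, so a platform can compute it before collecting outcomes and schedule trials to raise it.

\textbf{Scope and limitations.} The method needs covariates that vary the type, and it needs some trial in the target period. The nonlinear results exchange separability for overlap, so they do not cover every separable model. The constant in Theorem~\ref{thm:stable}(c) depends on the archive and the responses and may be large. When periods contain more than two arms and only $\Lambda$ is generic, we prove identification and consistency but no rate. The confidence interval needs a valid bound $\eta$, and finding matches can be a nonconvex problem. We do not claim root-$n$ estimation of the average effect, and we report no simulations or empirical results.

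\appendix

\section{Related Work}\label{app:related}

\paragraph{Linear factor models.} \citet{adss} impute a missing entry from a fully observed block. \citet{cxy} treat arbitrary patterns for additive and rank-one matrices. For general rank, \citet{lr} give a sufficient condition based on merging groups of cohorts that share at least $R$ outcomes. In a round robin with $R\ge2$, no such merge is available. \citet{pbn} characterize recovery of an entire generic subspace from coordinate projections, and the underlying independence criterion is due to \citet{whiteley}. The sufficiency half of Theorem~\ref{thm:linear} is close to these last two results. What it adds is an exact criterion for one specified effect, which can be identified when the factor space is not.

\paragraph{Nonlinear models.} Assumptions~\ref{ass:response}--\ref{ass:overlap} resemble those of changes-in-changes \citep{ai}, which uses a scalar type, a monotone response and outcome distributions. \citet{ongie} complete data lying on algebraic varieties by lifting them to a linear problem. Our responses need not be algebraic or belong to a finite-dimensional class.

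\paragraph{Embedding and rigidity.} For an archive with only two arms, Theorem~\ref{thm:main}(a) follows from the probabilistic embedding theorem of \citet{bgs}, who also give an example of failure at the critical dimension. We extend that phenomenon to networks in which no pair of arms need share enough periods. The gap between $\kappa\ge R$ and $\kappa>R$ parallels the gap between rigidity and global rigidity of body--bar frameworks \citep{cjw}.

\paragraph{Techniques.} Lemma~\ref{lem:trans} uses the idea of \citet{mather} that a module structure makes linear perturbations sufficient for transversality; see also \citet{ichiki}. Their theorems concern conditions invariant under all changes of target coordinates. Our equations lack this invariance, so we give a direct proof. Proposition~\ref{prop:dates} adapts the dimension reduction of \citet{sontag}. Theorem~\ref{thm:stable} combines random perturbation and covering, as in \citet{hk}, with a count over nested clusters in the spirit of \citet{weinberg}.

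\section{Proofs for Identification Results}\label{app:id}

\subsection{Structure of an Archive}\label{app:comb}

Among the partitions of $\cA$ that minimize $\sum_C(|T(C)|-R)$, let $\cP^+$ have the most parts and $\cP^-$ the fewest. Minimizing the sum of a submodular function over partitions takes polynomial time \citep{narayanan}. Replacing $R$ by $R\pm1/(2m)$ breaks ties in the required directions.

\begin{lemma}\label{lem:parts}
\begin{enumerate}
\item[(i)] Every subfamily $\cQ$ of $\cP^+$ with $|\cQ|\ge2$ has $w(\cQ)\le R(|\cQ|-1)$. For $\cP^-$ the inequality is strict.
\item[(ii)] Parts of $\cP^+$ have strength greater than $R$. Parts of $\cP^-$ have strength at least $R$.
\item[(iii)] $\kappa(c,t)>R$ if and only if $t\in T(C)$ for the part $C\in\cP^+$ containing $c$. The same holds for $\kappa(c,t)\ge R$ with $\cP^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Merging a family $\cQ$ lowers the objective by $w(\cQ)-R(|\cQ|-1)$. No merge or split can lower the minimum. A merge in $\cP^-$ or a split in $\cP^+$ must raise it. This proves (i) and (ii), and (ii) gives the ``if'' direction of (iii).

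Suppose the parts meeting a set $B$ form a family $\cQ$ with $|\cQ|\ge2$. Counting period by period, the induced partition of $B$ has $w$ at most $w(\cQ)$. By (i), $\sigma(B)\le R$ in the case of $\cP^+$, and $\sigma(B)<R$ in the case of $\cP^-$. Any stronger set thus lies within one part, which proves the converse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Arrange the arms in a path and run $R$ trials on each link. A partition into $k\ge2$ parts cuts at least $k-1$ links, so $\sigma(\cA)\ge R$. Now add one trial between the two ends. The trials form a cycle and $R-1$ paths, and at least $k+(R-1)(k-1)$ of them cross the partition. Hence $\sigma(\cA)>R$.

Conversely, under either requirement, Lemma~\ref{lem:parts}(iii) shows that every part of the relevant partition appears in every period. There are then at most two parts. If there were two, one would contain at least two arms and no internal trial, contradicting Lemma~\ref{lem:parts}(ii). So $\sigma(\cA)\ge R$ or $\sigma(\cA)>R$, respectively. For the partition into single arms, $w$ is the number of trials.
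\end{proof}

\subsection{Excluding False Matches}

A period may impose many equations while $\Lambda_t$ has only $R$ coordinates, so the usual parametric transversality theorem does not apply. The next lemma shows that varying $\Lambda$ suffices nonetheless.

\begin{lemma}\label{lem:trans}
Fix $C^\infty$ functions $g_t$, a partition $\cP$ of a set $B$ of arms, a part $C_0\in\cP$ and a point $z_0\in\R^R$. Consider the equations
\begin{equation}\label{eq:system}
f_t(z_C)=y_t\qquad(C\in\cP,\ t\in T(C)),
\end{equation}
where $y\in\R^{T(B)}$, $z_{C_0}=z_0$, and the points $z_C$ are pairwise distinct. For almost every $\Lambda$, the solutions form a possibly empty manifold of dimension $R(|\cP|-1)-w(\cP)$. There are no solutions if this number is negative.
\end{lemma}

\begin{proof}
Write $u=((z_C)_{C\ne C_0},y)$ and $F_{Ct}(u,\Lambda)=\Lambda_t^\top z_C+g_t(z_C)-y_t$. The variable $u$ ranges over an open set of dimension $R(|\cP|-1)+|T(B)|$, and there are $|T(B)|+w(\cP)$ equations. It suffices to show that, for almost every $\Lambda$, the derivative $D_uF$ is onto at every solution.

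\textit{Step 1: If $\operatorname{im}D_\Lambda F\subset\operatorname{im}D_uF$, then $D_uF$ is onto.} The left null space $N$ of $D_uF$ consists of the arrays $\omega=(\omega_{Ct})$ with
\begin{equation}\label{eq:null}
\sum_t\omega_{Ct}\nabla f_t(z_C)=0\quad(C\ne C_0),
\qquad
\sum_C\omega_{Ct}=0\quad(t\in T(B)).
\end{equation}
Under the assumed inclusion, each $\omega\in N$ also annihilates $D_\Lambda F$. That is, $\sum_C\omega_{Ct}z_C=0$ for every $t$.

For $v\in\R^R$, consider the array $(v^\top z_C)\,\omega_{Ct}$. It satisfies the first condition in~\eqref{eq:null} because the multiplier does not depend on $t$. It satisfies the second by the identity just obtained. Iterating, $N$ is closed under multiplication by $p(z_C)$ for every polynomial $p$. Since the $z_C$ are distinct, we can choose $p$ to equal one at a given $z_C$ and zero at the others. The second condition in~\eqref{eq:null} then gives $\omega_{Ct}=0$. Hence $N=0$.

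\textit{Step 2: Sard's theorem.} For a subset $E$ of the equations, let $\mathcal M_E$ be the set of $(u,\Lambda)$ where $F_E=0$ and the total derivative $DF_E$ is onto. This is a smooth manifold.

Take a solution at which $D_uF$ is not onto, and let $E$ index a basis of the rows of $DF$ there. The solution lies in $\mathcal M_E$, whose tangent space at that point is $\ker DF$. The projection of $\ker DF$ to the $\Lambda$ coordinates is onto only if $\operatorname{im}D_\Lambda F\subset\operatorname{im}D_uF$, which Step~1 excludes. So $\Lambda$ is a critical value of the projection from $\mathcal M_E$. By Sard's theorem these values form a null set, and there are finitely many $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $B\ni a$ with $\ts\in T(B)$ and $\sigma(B)>R$. Call $(z_0,\Lambda)$ \emph{bad} if the equations $f_t(z_c)=y_t$, for $c\in B$ and $t\in T(c)$, have a solution with $z_a=z_0$ and the $z_c$ not all equal. Grouping arms by the value of $z_c$ turns such a solution into a solution of~\eqref{eq:system} for a partition with at least two parts. Every such partition has $w(\cP)>R(|\cP|-1)$. By Lemma~\ref{lem:trans}, for each $z_0$ the bad $\Lambda$ form a null set. The set of bad pairs is the projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, for almost every $\Lambda$, the pair $(\theta_a(X),\Lambda)$ is almost surely not bad.

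Each $S_c$ is the image of the compact support of $\nu_c$ under $(f_t)_{t\in T(c)}$. A match $y$ for $(a,x)$ therefore gives points $z_c$ solving these equations with $z_a=\theta_a(x)$. For almost every $x$, they must all be equal. Taking $c\in B$ with $\ts\in T(c)$ gives $y_{\ts}=f_{\ts}(z_c)=\mu_a(x,\ts)$. The argument for $b$ is the same.

In any model satisfying Assumptions~\ref{ass:response}--\ref{ass:overlap}, the full trajectory $(\mu_a(X,t))_{t\in\cT}$ is almost surely a match. Observationally equivalent models have the same matches. They therefore agree on $\mu_a(X,\ts)$, and likewise on $\mu_b(X,\ts)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dates}]
It suffices to replace Lemma~\ref{lem:trans} in the preceding proof. Fix $z_0$ and $\cP$. The distinct configurations $(z_C)$ with $z_{C_0}=z_0$ form an open set of dimension $R(|\cP|-1)<w(\cP)$. Exactly $w(\cP)$ periods contain arms from two different parts $C,C'$. Each imposes an analytic equation $f(z_C,s_t)-f(z_{C'},s_t)=0$.

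Take a connected analytic submanifold of this open set, and fix one of its points. Distinct analytic paths agree at only countably many dates, so for almost every $s_t$ the equation fails at that point. Its left side is then a nonzero analytic function on the submanifold. In a chart, each zero of such a function lies on the regular zero set of the function or of one of its partial derivatives. The zeros are thus covered by countably many connected analytic submanifolds of one lower dimension. In dimension zero there are no zeros.

Apply this to the $w(\cP)$ equations in turn. By Fubini's theorem, no configuration remains for almost every vector of dates.
\end{proof}

\subsection{The Linearized System}

Given $\lambda=(\lambda_t)$ with $\lambda_t\in\R^R$, associate with each pair $(C,t)$ the linear form
\[
r_{Ct}(\beta,y)=\lambda_t^\top\beta_C-y_t,\qquad \beta_C\in\R^R,\ y_t\in\R .
\]
For a set $I$ of pairs, a \emph{motion} is a common zero of its forms. A \emph{stress} is an array $\omega$ with $\sum_I\omega_{Ct}r_{Ct}=0$. Equivalently, $\sum_t\omega_{Ct}\lambda_t=0$ for each $C$ and $\sum_C\omega_{Ct}=0$ for each $t$. We use the following observation twice.

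\begin{quote}
$(*)$ Let a stress $\omega(\lambda)$ depend smoothly on $\lambda$ in an open set. At one $\lambda$, let $(\beta,y)$ be a zero of every form whose coefficient is not constant. Then, at that $\lambda$, the array $(v^\top\beta_C)\,\omega_{Ct}$ is a stress for each $v\in\R^R$.
\end{quote}

To see this, differentiate $\sum\omega_{Ct}r_{Ct}(\beta,y)=0$ in $\lambda_t$ with $(\beta,y)$ fixed. The terms containing derivatives of $\omega$ vanish, leaving $\sum_C\omega_{Ct}\beta_C=0$. Both conditions for a stress follow.

Call $I$ \emph{sparse} if every nonempty $I'\subset I$, involving $k$ labels $C$ and $l$ periods, has $|I'|\le R(k-1)+l$. For a partition $\cP$, let $I(\cP)=\{(C,t):C\in\cP,\ t\in T(C)\}$. A subset of $I(\cP)$ whose labels lie in $\cQ$ has $|I'|-l\le w(\cQ)$. Adding one pair raises $|I'|-l$ by at most one, and $|I'|=l$ when $k=1$. By Lemma~\ref{lem:parts}(i), $I(\cP^+)$ is sparse, and $I(\cP^-)$ remains sparse after any one pair is added.

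The next lemma is the independence theorem of \citet{whiteley}. We include a short proof.

\begin{lemma}\label{lem:whiteley}
The forms of a sparse set are linearly independent for almost every $\lambda$.
\end{lemma}

\begin{proof}
Take $\lambda$ at which every minor that is a nonzero polynomial is nonzero. All ranks are constant nearby. Suppose $I'$ is a minimal dependent set, with $k$ labels and $l$ periods. Its stresses form a line, with a locally smooth generator that has no zero entry. By $(*)$, every motion of $I'$ has the same $\beta_C$ for all $k$ labels. The motions therefore form an $R$-dimensional space in the $Rk+l$ variables involved. The rank of $I'$ is $|I'|-1$, so $|I'|-1=R(k-1)+l$. This contradicts sparsity.
\end{proof}

Write $C_a$ and $C_b$ for the parts containing $a$ and $b$ in the partition under discussion.

\begin{lemma}\label{lem:motion}
Suppose $\kappa(a,\ts)<R$, and fix reals $p,p'$ with $p\ne0$ and $p\ne p'$. For almost every $\lambda$, some motion of $I(\cP^-)$ has $p\,r_{C_a\ts}\ne p'\,r_{C_b\ts}$.
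\end{lemma}

\begin{proof}
By Lemma~\ref{lem:parts}(iii), $(C_a,\ts)\notin I(\cP^-)$. By Lemma~\ref{lem:whiteley}, the forms of $I(\cP^-)$ together with $r_{C_a\ts}$ are independent on an open set $\Omega$ of full measure.

Suppose the claim fails on a set of positive measure. There, $p\,r_{C_a\ts}-p'\,r_{C_b\ts}$ lies in the span of the forms of $I(\cP^-)$. On $\Omega$ this condition is the vanishing of certain minors, which are polynomials in $\lambda$. It therefore holds throughout $\Omega$. Independence now forces $p'\ne0$, $C_b\ne C_a$ and $\ts\notin T(C_b)$.

We obtain a smooth stress $\omega(\lambda)$ on $I(\cP^-)$ with the two pairs $(C_a,\ts)$ and $(C_b,\ts)$ added. Its coefficients on these pairs are the constants $p$ and $-p'$. Deleting the second pair leaves independent forms, so all stresses on this set are multiples of $\omega$. Apply $(*)$ to any motion of $I(\cP^-)$ and compare coefficients on the two added pairs. This gives $\beta_{C_a}=\beta_{C_b}$. Hence $r_{C_a\ts}=r_{C_b\ts}$ on all motions, so $(p-p')\,r_{C_a\ts}$ vanishes on all motions. This contradicts independence.
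\end{proof}

\subsection{Necessity and the Separable Case}

In the non-identification arguments we may assume, by symmetry, that $\kappa=\kappa(a,\ts)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\textit{Step 1: A direction of deformation.} Let $\rho_a,\rho_b$ be the type densities. Since they differ and $Z$ has a null boundary, they have a common Lebesgue point $z_0$ in the interior of $Z$ with $p:=\rho_a(z_0)>\rho_b(z_0)=:p'$. Put $\lambda_t=\nabla f_t(z_0)=\Lambda_t+\nabla g_t(z_0)$. For almost every $\Lambda$, the forms of $I(\cP^-)$ are independent and Lemma~\ref{lem:motion} supplies a motion $(\beta,y)$.

Consider the equations~\eqref{eq:system} for $\cP^-$, now with all $z_C$ free and allowed to coincide. They have the diagonal solutions $\Delta(z)=((z)_C,(f_t(z))_t)$. Their derivative at $\Delta(z_0)$ consists of the forms $r_{Ct}$. Near $\Delta(z_0)$ the solution set is therefore a smooth manifold, whose tangent space at that point is the space of motions. Choose a compactly supported smooth vector field on this manifold with value $(\beta,y)$ at $\Delta(z_0)$. Let $\Phi_s$ be its flow.

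\textit{Step 2: Equivalent models.} Let $0\le\chi\le1$ be smooth, supported inside a small ball around $z_0$ contained in $Z$, and equal to one on the ball of half that radius. On the ball, define
\[
\bigl((\phi_C^s(z))_C,\ (f_t^s(z))_t\bigr)=\Phi_{s\chi(z)}(\Delta(z)).
\]
Elsewhere put $\phi_C^s(z)=z$ and $f_t^s=f_t$. For small $s$, each $\phi_C^s$ is $C^1$-close to the identity and equals it outside the ball. It is thus a diffeomorphism preserving $Z$. Set $\theta_c^s=(\phi_C^s)^{-1}\circ\theta_c$ for $c\in C$. These types still have support $Z$. Because the flow stays in the solution set, $f_t^s=f_t\circ\phi_C^s$ for $t\in T(C)$. Every observed trajectory is therefore unchanged.

\textit{Step 3: The TATE moves.} The derivative of $f_{\ts}^s((\phi_C^s)^{-1}(z))$ at $s=0$ is $\chi(z)v_C(z)$, where $v_C$ is continuous, does not depend on $\chi$, and satisfies $v_C(z_0)=-r_{C\ts}(\beta,y)$. The derivative of the TATE is
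\[
\int\chi\,(v_{C_a}\rho_a-v_{C_b}\rho_b).
\]
Divide by $\int\chi$ and shrink the ball. The limit is $-(p\,r_{C_a\ts}-p'\,r_{C_b\ts})(\beta,y)\ne0$. For a sufficiently small ball, the TATE thus ranges over an open interval as $s$ varies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the partition $\cP^+$, for which $\ts\notin T(C_a)$. By Lemma~\ref{lem:whiteley}, choose $\Lambda^0$ at which the forms of $I(\cP^+)$ are independent. Let $Z=[-1,1]^R$, and choose disjoint closed balls $O_C$ in its interior, with centers $z_C$ and radius $2\delta$. Take smooth $g_t$ with
\[
g_t=-(\Lambda_t^0)^\top z_C+\mathbf 1\{C=C_a,\ t=\ts\}\qquad\text{on }O_C .
\]
Choose types with positive continuous densities on $Z$ and with $\rho_a>\rho_b$ on $O_{C_a}$. Let $X$ include a fair coin $V$ independent of the types.

The linear system
\[
\Lambda_t^\top\zeta_C-y_t=(\Lambda_t^0)^\top z_C\qquad((C,t)\in I(\cP^+))
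\]
has the solution $\zeta_C=z_C$, $y=0$ at $\Lambda^0$. Its rows are independent, so this solution extends continuously to all nearby $\Lambda$. For those $\Lambda$, we have $f_t(\zeta_C+u)=y_t+\Lambda_t^\top u$ whenever $t\in T(C)$ and $\|u\|\le\delta$.

Build a second model by adding a ball of types, with center $z_\infty$ and radius $\delta$, disjoint from $Z$. Take smooth $f'_t$ equal to $f_t$ on $Z$, with $f'_t(z_\infty+u)=y_t+\Lambda_t^\top u$ on the new ball. For $c\in C$, set $\theta'_c=z_\infty+u$ when $V=1$ and $\theta_c=\zeta_C+u$ with $\|u\|\le\delta$. Otherwise keep $\theta'_c=\theta_c$. Every arm now has support equal to the union of $Z$ and the new ball, and every observed trajectory is unchanged.

At $\Lambda^0$, a reassigned unit's mean at $\ts$ falls by one if $C=C_a$ and is unchanged otherwise. With $O$ the ball of radius $\delta$ around $z_{C_a}$, the TATE changes by
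\[
-\tfrac12\bigl[\nu_a(O)-\mathbf 1\{b\in C_a\}\,\nu_b(O)\bigr]<0 .
\]
The change is continuous in $\Lambda$, so it is nonzero on a neighborhood of $\Lambda^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textit{Sufficiency.} Choose $B\ni a$ with $\ts\in T(B)$ and $\sigma(B)\ge R$. We claim that, for almost every $\Lambda$, the equations $\Lambda_t^\top z_c=y_t$, for $c\in B$ and $t\in T(c)$, force all $z_c$ to be equal. Otherwise, subtract $z_a$ from every $z_c$, adjust $y$, and group equal points. This gives a nonzero solution of~\eqref{eq:system} with $g=0$ and $z_0=0$. All its nonzero multiples are also solutions, whereas Lemma~\ref{lem:trans} allows dimension at most zero.

Nonsingular second moments imply that the linear span of $S_c$ is $\{(\Lambda_t^\top z)_{t\in T(c)}:z\in\R^R\}$. The corresponding statement holds for any equivalent model $(\theta',\Lambda')$ in the class. Hence, for almost every $x$, the vector $y_t=(\Lambda'_t)^\top\theta'_a(x)$ solves the equations above for some points $z_c$ with $z_a=\theta_a(x)$. The claim gives $y_{\ts}=\mu_a(x,\ts)$. The argument for $b$ is the same.

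\textit{Necessity.} Suppose $\kappa(a,\ts)<R$. Choose $v$ such that $p=v^\top\E\theta_a(X)$ is nonzero and differs from $p'=v^\top\E\theta_b(X)$. Take the motion $(\beta,y)$ of Lemma~\ref{lem:motion} at $\lambda=\Lambda$. For small $s$, put
\[
\Lambda_t^s=\Lambda_t+s\,y_tv,\qquad
\theta_c^s=(\mathrm{Id}+s\,\beta_Cv^\top)^{-1}\theta_c\quad(c\in C).
\]
For $t\in T(C)$ we have $(\Lambda_t^s)^\top=\Lambda_t^\top(\mathrm{Id}+s\beta_Cv^\top)$. These models therefore lie in the class and are observationally equivalent. The derivative of the TATE at $s=0$ is $-(p\,r_{C_a\ts}-p'\,r_{C_b\ts})(\beta,y)\ne0$.
\end{proof}

\section{Proofs for Partial Identification and Estimation}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(a) and (b)]
Two bounded random vectors that are almost surely within $\gamma$ of each other have supports within Hausdorff distance $\gamma$. So $S_c$ is within $\gamma$ of $\{(f_t(z))_{t\in T(c)}:z\in Z\}$. It follows that $(f_t(\theta_c(X)))_{t\in\cT}$ is almost surely a $\gamma$-match for $(c,X)$, and
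\[
L_c(X)-\gamma\le\mu_c(X,\ts)\le U_c(X)+\gamma .
\]
This gives $\tau\in\mathcal I(\gamma)$. Every $\gamma$-match is also a $2\gamma$-match in the model with $\Gamma=0$. Hence $U_c-L_c\le2D_c(\theta_c,2\gamma)$, which bounds the length.

For (b), the sets of $\epsilon$-matches are compact and decrease to the set of exact matches. So $D_c(z,\epsilon)$ decreases to $D_c(z,0)$. For $c\in\{a,b\}$ this limit vanishes $\nu_c$-almost everywhere by Theorem~\ref{thm:main}(a). Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(c)]
In case (i), draw $\Lambda$ uniformly from an arbitrary cube. Countably many cubes cover the parameter space, so an almost sure bound suffices. In both cases the $f_t$ are then independent, with a deterministic Lipschitz bound on any fixed bounded set. The function $D_a$ is upper semicontinuous in the type and the random coefficients, hence measurable.

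Choose $B\ni a$ with $\ts\in T(B)$ and $\sigma(B)>R$. Fix $z_0\in Z$ and $0<\epsilon<1/3$, and write $H=\log(1/\epsilon)$. Constants $K$ may change from line to line and do not depend on $z_0$ or $\epsilon$.

\textit{Step 1: Discretization.} An $\epsilon$-match $y$ gives points $z_c\in Z$, $c\in B$, with $z_a=z_0$ and $|f_t(z_c)-y_t|\le\epsilon$ for $t\in T(c)$. Round each $z_c$ to a nearest point $x_c=z_0+\epsilon k_c$ with $k_c\in\mathbb Z^R$. Then $k_a=0$, $\|k_c\|\le K/\epsilon$, and
\begin{equation}\label{eq:close}
|f_t(x_c)-f_t(x_d)|\le K\epsilon\qquad\text{whenever }c,d\in B,\ t\in T(c)\cap T(d).
\end{equation}

For $j\ge0$, let $\cP_j$ be the partition of $B$ into components of the graph that joins $c$ and $d$ when $\|k_c-k_d\|<2^j$. These partitions are nested. Let $J$ be the first index with $\cP_J=\{B\}$. Then $J\le KH$ and $\|k_c\|\le m2^J$. Using an arm of $B$ that was run at $\ts$, we get
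\begin{equation}\label{eq:error}
|y_{\ts}-f_{\ts}(z_0)|\le K\epsilon\,2^J .
\end{equation}

\textit{Step 2: Counting configurations.} Fix the chain $\cP_0,\dots,\cP_J$. For any $k$ with this chain, there is a spanning tree of $B$ built level by level. It has edges of length zero within the parts of $\cP_0$. For each $j\ge1$ it has $|\cP_{j-1}|-|\cP_j|$ further edges of length less than $2^j$. The difference $k_c-k_d$ along an edge of level $j$ has at most $2^{R(j+1)}$ possible values. The tree and these differences determine $k$. Since
\[
\sum_{j=1}^Jj\,(|\cP_{j-1}|-|\cP_j|)=\sum_{j<J}(|\cP_j|-1),
\]
the number of configurations with the given chain is at most
\begin{equation}\label{eq:count}
K\,2^{R\sum_{j<J}(|\cP_j|-1)} .
\end{equation}

\textit{Step 3: Probability of one configuration.} Fix $k$ and a period $t\in T(B)$. Let $n_j$ be the number of parts of $\cP_j$ that appear in $t$. Choosing representatives from the coarsest partition to the finest, list $n_0$ arms of $B$ run in $t$ so that, for each $j$, the first $n_j$ lie in distinct parts of $\cP_j$. Denote their rounded points by $x_1,\dots,x_{n_0}$. For $2\le i\le n_0$, let $j_i=\#\{j\ge0:n_j\ge i\}$. Then $x_i$ is at distance at least $d_i:=\epsilon2^{j_i-1}$ from all earlier points. Moreover,
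\[
\epsilon\le d_i\le K,\qquad \sum_{i\ge2}j_i=\sum_{j<J}(n_j-1).
\]
We claim that~\eqref{eq:close} holds in period $t$ with probability at most
\begin{equation}\label{eq:period}
\prod_{i=2}^{n_0}\frac{KH^2\epsilon}{d_i}\ \le\ KH^{2m}\,2^{-\sum_{j<J}(n_j-1)} .
\end{equation}
This is trivial if $n_0=1$.

In case (i), the only other possibility is $n_0=2$. The difference $f_t(x_2)-f_t(x_1)$ is affine in $\Lambda_t$, with some coefficient of absolute value at least $d_2$. Conditioning on the other coordinates gives probability at most $K\epsilon/d_2$.

In case (ii), let $l_i$ be the least integer $l\ge1$ with $2^{1-l}\le d_i$. Some bump of level $l_i$ in~\eqref{eq:series} equals one at $x_i$, and it vanishes at all earlier points. Its weight in $f_t$ is $\delta l_i^{-2}2^{-l_i}\ge d_i/(KH^2)$. The selected bumps are distinct, because each later one vanishes at $x_i$. Condition on all other coefficients. The map from the selected coefficients to $(f_t(x_i)-f_t(x_1))_{i\ge2}$ is affine and triangular, with these weights on its diagonal. A change of variables gives~\eqref{eq:period}.

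The periods are independent, and summing $n_j-1$ over them gives $w(\cP_j)$. A fixed $k$ therefore satisfies~\eqref{eq:close} with probability at most
\begin{equation}\label{eq:prob}
KH^{2m|\cT|}\,2^{-\sum_{j<J}w(\cP_j)} .
\end{equation}

\textit{Step 4: Summing over scales.} Since $\sigma(B)>R$ and $w$ is an integer,
\[
w(\cP_j)\ge R(|\cP_j|-1)+1\qquad(j<J).
\]
The product of~\eqref{eq:count} and~\eqref{eq:prob} is thus at most $KH^{2m|\cT|}2^{-J}$. A nested chain changes at most $m-1$ times, so there are at most $K(J+1)^m$ chains with a given $J$. A union bound and~\eqref{eq:error} give
\[
\E\,D_a(z_0,\epsilon)\le\sum_{J\le KH}K\epsilon\,2^J(J+1)^mH^{2m|\cT|}2^{-J}\le K\epsilon H^{q_0},
\qquad q_0=2m|\cT|+m+1 .
\]
Integrate over $\nu_a$ and repeat the argument for $b$. This yields $\E\,W(\epsilon)\le K\epsilon H^{q_0}$.

The series $\sum_{i\ge2}2^ii^{-q_0-2}W(2^{-i})$ now has finite expectation, so its terms are almost surely bounded. Since $W$ is nondecreasing, the theorem follows with $q=q_0+2$.
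\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Condition on an $\eta$-accurate first stage. The estimated trajectories and supports are within $\gamma+\eta$ of those in the model with $\Gamma=0$. As in the proof of Theorem~\ref{thm:stable}(a), almost surely
\[
\hat L_c(X)\le f_{\ts}(\theta_c(X))\le\hat U_c(X),
\]
and both endpoints are within $D_c(\theta_c(X),2\gamma+2\eta)$ of the middle term. This proves the two expectation bounds. It also shows that $\hat{\mathcal I}$ contains every point within $e_n$ of $\mathbb P_n\{\mu_a(X,\ts)-\mu_b(X,\ts)\}$. The summands lie in $[-2M,2M]$. By Hoeffding's inequality, their average is within $e_n$ of $\tau$ with probability at least $1-\alpha$. A union bound with the first stage gives the coverage.
\end{proof}

\end{document}
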